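# A computational barrier for hierarchical trait allocations in Bayesian nonparametrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two hierarchies of completely random measures are used for trait allocations with several groups. Beraha and Favaro built their hierarchical transform-scaled process priors on one of them. They set aside the other, the hierarchical Indian buffet process of James, Lee and Pandey, because its posterior formulas looked difficult to evaluate. We prove that this difficulty is intrinsic. Fix binomial scores, or negative-Binomial scores with rational dispersion. Fix a within-group Lévy density that, near zero, is a rational power times a positive analytic function. At the top level, take a completely random measure with any Lévy density, or a Stable transform-scaled process. Then computing $b$ digits of the probability that a trait seen in one group will appear in another is #P-hard, given access to the one-dimensional integrals of the prior. All hyperparameters are fixed, and the counts and $b$ are written in unary. For Poisson scores, the same integrals yield this probability in polynomial time. The lower bound concerns high-precision evaluation, not Monte Carlo approximation.

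## 1 Introduction

In a trait allocation, each observation assigns integer scores to finitely many traits, as a document assigns counts to words (Campbell et al., 2018). Completely random measure (CRM) priors make such models tractable, since their marginal and predictive distributions reduce to one-dimensional integrals (James, 2017). Building on Camerlenghi et al. (2024), Beraha and Favaro (2023) introduced transform-scaled process (T-SP) priors. Their Stable T-SP (ST-SP) priors have equally simple formulas, and let the number of observed traits inform the prediction of new ones.

For several groups, Beraha and Favaro (2023, Section 3) compare two constructions. In that of Masoero et al. (2018), a trait has one parameter per group. In the hierarchical Indian buffet process (HIBP) of James et al. (2021), it has a Poisson process of parameters per group, and only the sum of the resulting scores is observed. Beraha and Favaro adopt the first because of the combinatorial sums in the second. This leaves open whether better formulas, or a well-chosen Lévy density or transform, would extend their tractable analysis to the HIBP.

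### 1.1 Our contributions

We answer this question for the three integer score distributions of Beraha and Favaro. The prediction of new traits extends to the HIBP for all three, and the prediction of old traits extends for Poisson scores. These facts follow readily from earlier work.

Our main result, Theorem 2.2, is that high-precision prediction of old traits is #P-hard for binomial scores, including Bernoulli, and for negative-Binomial scores with rational dispersion. It holds for each fixed within-group Lévy density that is a rational power times a positive analytic function near zero, and for each top-level Lévy density. The reduction uses the one-dimensional integrals of the prior, which are easy to compute in the standard examples. Two groups and one trait suffice.

The proof has two further consequences. The joint law of the numbers of dishes taken by the customers of the ordinary Indian buffet process (IBP) is #P-hard to evaluate, when the mass parameter is part of the input. So are certain weighted counts of contingency tables with unary margins.

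### 1.2 Related works

The closest statistical work is James et al. (2024, 2025). They describe the HIBP posterior in terms of latent counts and make it fully tractable for Poisson scores. They note that recovering the latent counts is unresolved in general, and that the Bernoulli case is more complex (James et al., 2024, Section 4). We know of no earlier lower bound for this model. In hardness results for topic models, such as Sontag and Roy (2011), the instance is encoded in the model parameters. Here it must be encoded in the observed counts alone.

The closest work in complexity theory concerns contingency tables. Counting them is #P-hard for binary-encoded margins (Dyer et al., 1997). Hardness for unary margins was conjectured by Pak and Panova (see Pak, 2022). It was recently proved in arXiv:2612.34544, as part of a dichotomy for entry weights with a rational generating function. Corollary 1.2 of that paper covers zero-one and nonnegative integer matrices, even with equal column sums.

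The HIBP likelihood sums over all column sums, with weights imposed by the prior, so hardness of its individual terms is not enough. For Bernoulli scores, our intermediate Theorem 3.1 can also be deduced from that corollary, because rows of ones shift the weights. Negative-Binomial scores offer no such rows, and for non-integer dispersion their generating function is not rational. Our proof starts directly from perfect matchings (Valiant, 1979a). It uses polynomial interpolation in the manner of Valiant (1979b), Chinese remaindering, and a zero estimate of the kind developed by Brownawell and Masser (1980).

### 1.3 Organization of the paper

Section 2 presents the model, the lower bound and examples. Section 3 isolates the counting problem behind the bound, and Section 4 discusses its scope. The appendices contain the proofs.

## 2 Prediction under the hierarchical IBP

Write $(x)_m$ and $x^{\underline m}$ for the rising and falling factorials. For $p\in(0,1)$, consider the score distribution
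$$
G_A(a;p)=(1-p)^{|r|}\,\frac{(r)_a}{a!}\,x(p)^a,\qquad a\in\mathbb N_0 .
$$
It is negative-Binomial when $r>0$ and $x(p)=p$. It is binomial with $M$ trials when $r=-M$ and $x(p)=-p/(1-p)$. For Poisson scores, take $G_A(a;p)=(1-p)x(p)^a/a!$ with $x(p)=-\log(1-p)$, and read $|r|=1$ below.

Let $\xi$ be a positive random variable. Given $\xi$, let $\mu_0$ be a CRM with intensity $\xi\rho_0(t)\,dt\,B_0(dw)$, where $B_0$ is a nonatomic probability measure and $0<\int(1\wedge t)\rho_0(t)\,dt<\infty$. Constant $\xi$ gives a CRM prior. An ST-SP prior corresponds to $\xi\sim\mathrm{Gamma}(c,1)$, with $\rho_0$ the image of $\alpha y^{-1-\alpha}\,dy$ on $(0,1)$ under the transform.

Each group $j=1,\dots,g$ has a Lévy density $\rho_j$ on $(0,1)$, with $0<\int p\rho_j(p)\,dp<\infty$. A trait of mass $t$ under $\mu_0$ receives, independently in each group, a Poisson process with intensity $t\rho_j$. Each observation of group $j$ draws an independent score from $G_A(\cdot;p)$ at every point $p$ of this process, and records the sum. This is the HIBP.

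### 2.1 A review of the marginal and predictive distributions

We call the following quantities the *integrals of the prior*:
$$
\psi_j(n)=\int_0^1\{1-(1-p)^{|r|n}\}\rho_j(p)\,dp,\qquad
\kappa_k(\Psi)=\int_0^\infty t^ke^{-\Psi t}\rho_0(t)\,dt,
$$
$$
w_{j,m}(n)=\int_0^1x(p)^m(1-p)^{|r|n}\rho_j(p)\,dp,
$$
where $k,m\ge1$. Set $w_{j,0}(n)=0$. For binomial scores, only $m\le Mn$ is needed.

Define symmetric polynomials $h_0=1,h_1,h_2,\dots$ in $x_1,\dots,x_k$ by
$$
H(z)=\sum_{m\ge0}h_mz^m=\prod_{l=1}^k(1-zx_l)^{-r},
$$
or by $H(z)=\exp(z\sum_lx_l)$ for Poisson scores. For a vector $a$, put $h_a=\prod_ih_{a_i}$. Given a sequence $w=(w_m)_{m\ge0}$, let $\langle F\rangle_w^k$ be the result of replacing each monomial $\prod_lx_l^{m_l}$ of $F(x_1,\dots,x_k)$ by $\prod_lw_{m_l}$. Outside the Poisson case,
$$
\langle h_a\rangle_w^k=\sum_B\ \prod_{i,l}\frac{(r)_{B_{il}}}{B_{il}!}\ \prod_{l=1}^kw_{\sum_iB_{il}}, \tag{1}
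$$
where $B$ ranges over nonnegative integer matrices with $k$ columns and row sums $a$.

Suppose that group $j$ has $n_j$ observations, and put $\Psi=\sum_j\psi_j(n_j)$. For a nonzero array $\mathbf a=(a^{(1)},\dots,a^{(g)})$ of scores of one trait, define
$$
V(\mathbf a)=\sum_{k_1+\dots+k_g\ge1}\kappa_{k_1+\dots+k_g}(\Psi)\prod_{j=1}^g\frac{\langle h_{a^{(j)}}\rangle^{k_j}_{w_j(n_j)}}{k_j!}. \tag{2}
$$
The following proposition combines the calculations of James et al. (2024) with the Gamma mixing of Beraha and Favaro (2023). We claim no novelty for it.

**Proposition 2.1.** *Suppose that the sample displays $k_n$ traits, and that one more observation changes $\Psi$ to $\Psi'$.*

*i) An old trait with array $\mathbf a$ acquires the extended array $\mathbf a'$ with probability $V(\mathbf a')/V(\mathbf a)$.*

*ii) If $\xi\sim\mathrm{Gamma}(c,1)$, the number of new traits is negative-Binomial with parameters $c+k_n$ and $\{1+\varphi(\Psi)\}/\{1+\varphi(\Psi')\}$, where $\varphi(\Psi)=\int(1-e^{-\Psi t})\rho_0(t)\,dt$.*

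*iii) For Poisson scores, the probability in i) can be computed from the integrals of the prior, within $2^{-b}$, in time polynomial in $b$, the sample sizes and the total score.*

The proof is in Appendix A.1. In the construction of Masoero et al. (2018), the counterpart of (2) is an integral over $t$ of a product of $g$ one-dimensional integrals, and no sum over matrices occurs.

### 2.2 Old traits: a lower bound

Fix the score distribution and the prior, with $g=2$. The *sharing problem* has as input a nonzero vector $a=(a_1,\dots,a_{n_1})$ and integers $n_2,b\ge1$, all in unary. A trait has scores $a$ in group 1 and is absent from the first $n_2$ observations of group 2. The output is the probability, within $2^{-b}$, that the next observation of group 2 displays it.

We call a problem *#P-hard given the integrals* if perfect matchings can be counted in deterministic polynomial time using two subroutines. One solves the problem, and the other returns the integrals of the prior to any requested number of digits. When those integrals are computable in polynomial time, this is ordinary #P-hardness. A polynomial-time algorithm would then imply $\mathrm{FP}=\#\mathrm P$, and hence $\mathrm P=\mathrm{NP}$.

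**Theorem 2.2.** *Let the scores be binomial, or negative-Binomial with rational $r$. Suppose that*

*(R) for some rational $\sigma<1$, the function $p^{1+\sigma}\rho_1(p)$ agrees for small $p>0$ with a function that is analytic and positive at $0$.*

*Then, for every choice of $\rho_0$, $\rho_2$ and the law of $\xi$, the sharing problem is #P-hard given the integrals.*

Theorem 2.2 follows from Theorem 3.1 and Proposition 3.2 below. Condition (R) holds for the Beta and Gamma processes, and for the Stable-Beta and generalized Gamma processes with rational index. It is preserved by increasing transforms that fix $0$ and are analytic there with positive derivative. No such transform can therefore remove the barrier.

### 2.3 Examples

#### 2.3.1 Bernoulli distribution

Take $\rho_0(t)=t^{-1}e^{-t}$ and $\rho_1(p)=\rho_2(p)=p^{-1}$. Then
$$
\kappa_k(\Psi)=\frac{(k-1)!}{(1+\Psi)^k},\qquad \psi_j(n)=\sum_{i=1}^n\frac1i,\qquad w_{j,m}(n)=(-1)^m\frac{(m-1)!}{n^{\underline m}} .
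$$
The sharing probability is rational, and computing it is #P-hard in the ordinary sense. The difficulty is already present in the IBP of Griffiths and Ghahramani (2011), although each customer there takes a Poisson number of dishes.

**Corollary 2.3.** *Given integers $\theta,b\ge1$ and $a_1,\dots,a_n\ge0$ in unary, it is #P-hard to compute, within $2^{-b}$, the probability that customer $i$ of the IBP with mass $\theta$ takes exactly $a_i$ dishes for every $i$.*

The proof is in Appendix B.

#### 2.3.2 Poisson distribution

Here $h_a$ is a multiple of $(\sum_lx_l)^{\sum_ia_i}$, so only the total score matters. Assume (R), polynomial-time integrals, and $\mathrm{FP}\neq\#\mathrm P$. Among the binomial, Poisson and rational-dispersion negative-Binomial distributions, the Poisson is then the only one with a polynomial-time sharing problem.

#### 2.3.3 Negative-Binomial distribution

Beraha and Favaro use the transform $y\mapsto-\log(1-y)$, with $r=10$ in their simulations. In our parameterization, their Lévy density is $\rho_j(p)=\alpha p^{-1-\alpha}$. For rational $\alpha$ and integer $r$, it satisfies (R), and $\psi_j(n)$ and $w_{j,m}(n)$ are explicit rational numbers. With the corresponding ST-SP at the top,
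$$
\kappa_k(\Psi)=\alpha\int_0^1\{-\log(1-y)\}^k(1-y)^\Psi y^{-1-\alpha}\,dy .
$$
Splitting this integral at $1/2$ and expanding about the endpoints gives geometrically convergent series. The sharing problem is thus again #P-hard in the ordinary sense.

## 3 Tables with Gamma weights

Appending many zero scores makes the likelihood sensitive only to the behavior of $\rho_1$ near zero. In this limit, every prior satisfying (R) produces the weights
$$
\gamma_0=0,\qquad \gamma_m=(s)_{m-1}\quad(m\ge1),
$$
with $s=1-\sigma$.

**Theorem 3.1.** *Fix rational numbers $r\ne0$ and $s>0$. Computing $\langle h_a\rangle_\gamma^k$, given $a$ and $k$ in unary, is #P-hard under deterministic polynomial-time Turing reductions.*

**Proposition 3.2.** *Under the assumptions of Theorem 2.2, with $s=1-\sigma$, the number $\langle h_a\rangle_\gamma^k$ can be computed exactly in polynomial time from the sharing problem and the integrals of the prior.*

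These results are proved in Appendices A.3 and A.4. The obstacle in Theorem 3.1 is that the columns are exchangeable and each row carries only one small integer, which leaves no evident place to encode a graph. We add auxiliary columns that make the normalized answer a rational function of the row sums. Chinese remaindering evaluates this function near its poles, where each row acquires a free rational coefficient. A second set of auxiliary columns turns these coefficients into arbitrary interactions between pairs of rows.

**Corollary 3.3.** *Fix a rational $r\ne0$. It is #P-hard to compute $\sum_B\prod_{i,l}(r)_{B_{il}}/B_{il}!$ over nonnegative integer matrices with prescribed unary margins, even when all column sums are equal.*

The proof is in Appendix B. Integer values of $r$ lie within the scope of arXiv:2612.34544, so the addition here is the non-integer case.

## 4 Discussion

Under the assumptions of Theorem 2.2, the two parts of the predictive distribution of Beraha and Favaro behave differently in the HIBP. The negative-Binomial law of the number of new traits survives, while the probability of seeing one old trait is #P-hard to evaluate. Their choice of hierarchy, and the focus of James, Lee and Pandey on Poisson scores, each avoid a difficulty that better formulas cannot remove unless $\mathrm{FP}=\#\mathrm P$.

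The bound is a worst-case statement, and the reduction requests polynomially many digits. It does not exclude efficient sampling or low-precision approximation. We also make no claim for irrational $r$ or $\sigma$, for Lévy densities violating (R), or for other score distributions.

## Appendix A. Proofs of the main results

### A.1 Proof of Proposition 2.1

Consider a trait of mass $t$ and a group $j$ with $n$ observations. Each point of its Poisson process produces a column of $n$ scores. The nonzero columns form a Poisson process with total intensity $t\psi_j(n)$. Conditioning on their number gives
$$
\Pr(\text{the columns sum to }a\mid t)=e^{-t\psi_j(n)}\sum_{k\ge0}\frac{t^k}{k!}\langle h_a\rangle^k_{w_j(n)}. \tag{3}
$$
Multiply over groups and integrate against $\rho_0$. By the marking theorem, the displayed traits and their arrays form, given $\xi$, a Poisson process with intensity $\xi V(\mathbf a)B_0(dw)$ and total mass $\xi\varphi(\Psi)$. Applying this to the enlarged sample proves i), since $\xi$ cancels.

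In ii), the posterior of $\xi$ is $\mathrm{Gamma}(c+k_n,1+\varphi(\Psi))$. Given $\xi$, the number of new traits is Poisson with mean $\xi\{\varphi(\Psi')-\varphi(\Psi)\}$, and mixing gives the claim.

For iii), put $N=\sum_ia_i$. Then
$$
\langle h_a\rangle_w^k=\frac{N!}{\prod_ia_i!}\,[z^N]\Big(\sum_{m\ge1}\frac{w_mz^m}{m!}\Big)^k,
$$
so (2) is evaluated by multiplying univariate polynomials. All the integrals involved are positive, with logarithms of polynomial size. Polynomial working precision therefore suffices. ∎

### A.2 Preliminary lemmas

We identify a sequence $w$ with the linear functional $x^m\mapsto w_m$, so that $\langle F\rangle_w^k=w^{\otimes k}(F)$. Below, $F$ is a polynomial in $h_1,h_2,\dots$, and degree means degree in the variables $x_l$.

Setting a variable to zero removes it from $F$. Hence, if $w$ and $w'$ differ only at index $0$,
$$
\langle F\rangle_{w'}^k=\sum_{l=0}^k\binom kl(w_0'-w_0)^{k-l}\langle F\rangle_w^l. \tag{4}
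$$
Thus $w_0$ can be reset freely once the brackets are known for all $k$. Moreover, when $w_0=1$, the bracket is a polynomial in $k$ of degree at most $\deg F$.

We use interpolation without further comment. A polynomial of polynomial degree in a bounded number of variables can be recovered from its values on a grid. The same holds for a rational function with known denominator, whose limits can then be computed. The first lemma handles an unbounded number of variables.

**Lemma A.1.** *Let $P\in\mathbb Z[y_1,\dots,y_n]$ have degree at most $D$, with absolute coefficients summing to at most $2^B$. Its value at a rational point can be computed from its values at polynomially many points with polynomially bounded nonnegative integer coordinates. The time is polynomial in $n$, $D$, $B$ and the binary length of the point.*

*Proof.* Write the point as $(\alpha_1/\beta,\dots,\alpha_n/\beta)$. The integer $\beta^DP(\alpha/\beta)$ has polynomial length. For a prime $q\nmid\beta$, it is congruent modulo $q$ to $\beta^DP(a)$, where $0\le a_i<q$ and $\beta a_i\equiv\alpha_i$. Polynomially many of the smallest such primes determine it by the Chinese remainder theorem. ∎

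In our applications, the coefficients are sums of at most exponentially many products, each of polynomially many numbers from an explicit list of rationals. A common denominator and a bound $B$ can then be computed in polynomial time, so the lemma applies.

**Lemma A.2.** *Let $\mathcal L$ be a linear functional vanishing in degrees above $D$, and let $f_1,\dots,f_n$ be series without constant term, all with explicit rational coefficients in the preceding sense. Suppose that $\mathcal L$ can be evaluated on products of factors $1+cf_i$, with $2\le c\le D+1$ and repetitions allowed. Then it can be evaluated, with polynomial overhead, on $\prod_i\Phi_i(f_i)$ for any $\Phi_i\in\mathbb Q[[y]]$ with $\Phi_i(0)=1$.*

*Proof.* The expression $\mathcal L\big(\prod_{i,c}(1+cf_i)^{R_{ic}}\big)$ is a polynomial of degree at most $D$ in the exponents. Lemma A.1 evaluates it at rational exponents. Choose them so that
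$$
\sum_{c=2}^{D+1}R_{ic}\log(1+cy)\equiv\log\Phi_i(y)\pmod{y^{D+1}},
$$
which is a nonsingular Vandermonde system. ∎

**Lemma A.3.** *Let $s>0$, and let the formal series $T=sz+\cdots$ satisfy*
$$
2z^2T'=(1+z)T-T^2-sz. \tag{5}
$$
*If $P\in\mathbb C[z,y]$ is nonzero and has total degree at most $N$, then $P(z,T(z))$ vanishes at $0$ to order at most $N(N+1)$.*

*Proof.* The coefficients of $T$ satisfy $T_{j+1}=(2j-1)T_j+\sum_{i=1}^jT_iT_{j+1-i}$. They are positive and grow at least factorially. Algebraic series converge near zero, so $f=P(z,T)$ is nonzero.

Orders and degrees add under multiplication, so we may assume that $P$ is irreducible and not a multiple of $z$. Put
$$
Q=2z^2P_z+\{(1+z)y-y^2-sz\}P_y .
$$
Then $\deg Q\le N+1$ and $Q(z,T)=2z^2f'$.

If $P\nmid Q$, substituting $y=T$ maps $\mathbb C[[z,y]]/(P,Q)$ onto $\mathbb C[[z]]/(f)$. Bézout's theorem bounds the dimension of the former by $N(N+1)$, which proves the claim.

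If $Q=\Lambda P$, then $\Lambda(z,T)=2z^2f'/f$, so $\Lambda(0,0)=0$. Also $(y-y^2)P_y(0,y)=\Lambda(0,y)P(0,y)$. Comparing lowest coefficients shows that the order of $P(0,y)$ at $y=0$ equals $\Lambda(0,0)=0$. Hence $f(0)\ne0$. ∎

### A.3 Proof of Theorem 3.1

Assume a subroutine for $\langle h_a\rangle_\gamma^k$. Each of the following five steps takes polynomial time, given the preceding one.

**Step 1: two kinds of columns.** Define formal series
$$
u_0=0,\qquad u_m=z^m\sum_{i\ge0}\frac{z^i}{2^ii!}\gamma_{m+2i}\quad(m\ge1).
$$
Since $\gamma_{m+1}=(m+s-1)\gamma_m$ for $m\ge1$, they satisfy
$$
u_{m+2}=u_{m+1}-(m+s-1)z\,u_m\qquad(m\ge1). \tag{6}
$$
They also satisfy $2z^2u_m'=2mzu_m+u_{m+2}$. For $T=u_2/u_1$, this gives $2z^2T'=2zT+(u_4-Tu_3)/u_1$. Substituting $u_3/u_1=T-sz$ and $u_4/u_1=T-sz-(s+1)zT$ yields (5).

Let $F=h_a$ have degree $N$, and put $S=\sum_lx_l^2=(2h_2-h_1^2)/r$. The subroutine gives $\langle FS^i\rangle_\gamma^k$ by the binomial theorem. It therefore gives
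$$
z^N\sum_{i\ge0}\frac{z^i}{2^ii!}\langle FS^i\rangle_\gamma^k
$$
to any polynomial order. After resetting the zeroth weight by (4), this is $\langle F\rangle_u^k$.

Let $U_m(z,y)$ solve (6) with $U_1=1$ and $U_2=y$, and set $U_0=0$. The polynomial $P(z,y)=\langle F\rangle_U^k$ has total degree at most $N$, and $P(z,T)=u_1^{-k}\langle F\rangle_u^k$. By Lemma A.3, the first $N(N+1)+1$ coefficients of this series determine $P$ through a rational linear system.

For any solution $w$ of (6) with $w_0=0$, we have $\langle F\rangle_w^k=w_1^kP(z,w_2/w_1)$. The right side is polynomial in $w_1$ and $w_2$, because each $U_m$ is affine in $y$. By (4), we can thus compute $\langle F\rangle_w^k$ for every explicit solution of (6), with any $w_0$.

A second solution comes from a formal centered Gaussian variable $Y$ of variance $-z$:
$$
v(f)=\frac{E[(1+Y)^{s-2}f(1+Y)]}{E[(1+Y)^{s-2}]} .
$$
Here $E[Y^{2i}]=(2i-1)!!\,(-z)^i$, odd moments vanish, and powers of $1+Y$ are expanded as binomial series. The identity $E[Yf(Y)]=-zE[f'(Y)]$ shows that $v$ satisfies (6).

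Extracting the coefficient of $\lambda^K$ from $\langle F\rangle_{u+\lambda v}^{k+K}$, we obtain
$$
(u^{\otimes k}\otimes v^{\otimes K})(h_a) \tag{7}
$$
to any polynomial order in $z$. With $\tilde v_d=v((x-1)^d)$, we note that
$$
u_m=z^m(\gamma_m+O(z)),\qquad \tilde v_0=1,\qquad \tilde v_d=O(z^{\lceil d/2\rceil}). \tag{8}
$$

**Step 2: a free coefficient in each row.** Put $J=rK$. Writing $1-z(1+y_l)=(1-z)\{1-y_lz/(1-z)\}$ in the generating function gives, for an integer $a\ge0$,
$$
h_a(x_1,\dots,x_k,1+y_1,\dots,1+y_K)=\sum_{d+m\le a}\frac{(J+d)_{a-d-m}}{(a-d-m)!}\,h_d(y)h_m(x).
$$
For non-integer $J$, the coefficient in this sum equals
$$
\frac{(J)_a}{a!}\,\beta_{d,m}(a),\qquad\text{where}\quad \beta_{d,m}(a)=\frac{a^{\underline{d+m}}}{(J)_d\,(a+J-1)^{\underline m}}. \tag{9}
$$
Note that $\beta_{d,m}(a)=0$ when $d+m>a$.

Expand each factor of (7) in this way. By (4), both (7) and each term of its expansion are polynomials in $K$. Evaluate them at $K=1/(2r)$, so that $J=1/2$. Divide by $\prod_i(J)_{a_i}/a_i!$ and take the coefficient of $z^D$. This computes, at nonnegative integer arguments,
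$$
\mathcal R(a_1,\dots,a_n)=\sum_{d,m\in\mathbb N_0^n}C_{d,m}\prod_{i=1}^n\beta_{d_i,m_i}(a_i),
\qquad C_{d,m}=[z^D]\,\langle h_d\rangle_{\tilde v}^K\langle h_m\rangle_u^k .
$$
Write $|m|=\sum_im_i$. By (8), only terms with $|m|+|d|/2\le D$ occur. Those with $|m|=D$ have $d=0$ and $C_{0,m}=\langle h_m\rangle_\gamma^k$.

The product $\mathcal R(a)\prod_i(a_i-\tfrac12)^{\underline D}$ is a polynomial. Lemma A.1 therefore evaluates $\mathcal R$ at any rational point where the denominators are nonzero. Given integers $b_i\ge1$ and nonzero rationals $c_i$, take
$$
a_i=b_i-\frac12+\frac{(1/2)_{b_i}}{(b_i-1)!\,c_i}\,\epsilon^{b_i}.
$$
As $\epsilon\to0$, the denominator $(a_i-\tfrac12)^{\underline m}$ has a nonzero limit if $m<b_i$, and has exact order $\epsilon^{b_i}$ otherwise. Hence every $\epsilon^m\beta_{d,m}(a_i)$ is bounded, and
$$
\epsilon^m\beta_{0,m}(a_i)\longrightarrow
\begin{cases}1,&m=0,\\ c_i,&m=b_i,\\ 0,&\text{otherwise.}\end{cases}
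$$
In $\epsilon^D\mathcal R$, the terms with $|m|<D$ tend to zero. The limit, which interpolation in $\epsilon$ computes, is therefore $\mathcal L_D(F)$ for
$$
F=\prod_i(1+c_ih_{b_i}), \tag{10}
$$
where $\mathcal L_D$ applies $\langle\cdot\rangle_\gamma^k$ to the component of degree $D$. By Lemma A.2, we can also evaluate $\mathcal L_D$ on every product $\prod_b\Phi_b(h_b)$ with $\Phi_b(0)=1$.

**Step 3: columns fixed at one.** Let $F$ be as in (10). The series
$$
F\exp\{\lambda_1(H(z)-1)+\lambda_2(H(1)-1)\}=F\prod_{b\ge1}\exp\{(\lambda_1z^b+\lambda_2)h_b\}
$$
has the product form just treated. Interpolating in $(\lambda_1,\lambda_2,z)$ and using binomial series, we can evaluate $\mathcal L_D$ on $F\,H(z)^{\tau_1}H(1)^{\tau_2}$ for all rational $\tau_1,\tau_2$.

Take integers $d\ge0$ and $R\ge1$, and a non-integer rational $\tau$. Put $D=k(d+R)$, $\tau_1=-R/r$ and $\tau_2=\tau/r$. The coefficient of $z^{kR}$ in $H(z)^{\tau_1}$ is $(-1)^{kR}(x_1\cdots x_k)^R$, and $\gamma_{m+R}=\gamma_R(s+R-1)_m$. We thus obtain $\langle F^*\rangle_w^k$ with $w_m=(s+R-1)_m$, where $F^*$ is the component of degree $kd$ in $F\prod_l(1-x_l)^{-\tau}$.

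This bracket is a polynomial in $R$. At $s+R-1=-d$, all weights with $m>d$ vanish, so only the monomial $(x_1\cdots x_k)^d$ of $F^*$ contributes. Its coefficient equals
$$
\Big(\frac{(\tau)_d}{d!}\Big)^k\langle F\rangle_w^k,\qquad\text{where now}\quad w_m=\frac{d^{\underline m}}{e^{\underline m}},\quad e=d+\tau-1 .
$$
The last bracket is rational in $(d,e)$, with denominator $(e^{\underline{\deg F}})^k$, so interpolation recovers it.

Now fix any integer $L\ge1$. Substitute $d=L+\lambda\epsilon$ and $e=L+\epsilon$, and let $\epsilon\to0$. The weights tend to $1$ for $m\le L$ and to $\lambda$ for $m>L$. The limiting functional is
$$
\lambda\delta_1+(1-\lambda)\chi,\qquad\text{where}\quad \delta_1(f)=f(1),\quad \chi_m=\mathbf 1\{m\le L\}.
$$
Use $k+K$ variables and expand the bracket in the basis $\lambda^l(1-\lambda)^{k+K-l}$. The term $l=K$ gives
$$
\chi^{\otimes k}\big(F(x_1,\dots,x_k,\underbrace{1,\dots,1}_{K})\big). \tag{11}
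$$

**Step 4: rows that factor over the columns.** The quantity (11) is a polynomial in $K$, so we may evaluate it at any non-integer rational $J=rK$. Apply (9) with $y=0$, and rescale the $c_i$. We obtain $\big\langle\prod_i(1+c_i\phi_{a_i})\big\rangle_\chi^k$ for nonnegative integers $a_i$, where
$$
\phi_a=\sum_{m=0}^{kL}\frac{a^{\underline m}}{(a+J-1)^{\underline m}}\,h_m .
$$
The truncation is harmless, because $\chi^{\otimes k}$ vanishes in degrees above $kL$.

After clearing denominators, Lemma A.1 extends this evaluation to rational $a_i$. For rational $\eta_i\ne1$, put $a_i=J\eta_i/(1-\eta_i)$. The result is rational in $J$, and $\phi_{a_i}$ tends to the truncation of $H(\eta_i)$ as $J\to\infty$. We can therefore compute
$$
\Big\langle\prod_i\{1+c_iH(\eta_i)\}\Big\rangle_\chi^k .
$$
For $c\ne1$, the factor $1+c(H(\eta)-1)$ is a constant multiple of a factor of this type. Lemma A.2 thus applies with $f_i=H(-i)-1$.

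Put $\ell_i(x)=\log(1+ix)$, so that $\log H(-i)=-r\sum_l\ell_i(x_l)$. For $n\le L$ and rational $R_i$, we can evaluate $\chi^{\otimes k}$ on
$$
\prod_{i=1}^LH(-i)^{-R_i/r}\ \prod_{i=1}^n\Big\{1-\frac\lambda r\log H(-i)\Big\}.
$$
The coefficient of $\lambda^n$ in the result is
$$
w^{\otimes k}\Big(\prod_{i=1}^n\sum_{l=1}^k\ell_i(x_l)\Big),\qquad\text{where}\quad w(f)=\chi(\omega f),\quad \omega(x)=\prod_{i=1}^L(1+ix)^{R_i}. \tag{12}
$$
By solving a Vandermonde system, we can make $\omega$ any series with constant term $1$, modulo $x^{L+1}$. Since $w_m=\omega_0+\dots+\omega_{L-m}$, the numbers $w_0,\dots,w_{L-1}$ can be prescribed arbitrarily. The remaining weights are $w_L=1$ and $w_m=0$ for $m>L$.

**Step 5: perfect matchings.** Take a graph on $n=2k$ vertices, and put $L=n^2+n+1$. We claim that the series $1$, $\ell_i$ and $\ell_i\ell_j$, for indices at most $n$ with $i<j$, are linearly independent modulo $x^L$.

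Let $f=O(x^L)$ be a linear combination of them, and put $Q=\prod_{i\le n}(1+ix)$. Then $Qf'=P_0+\sum_iP_i\ell_i$, with polynomials $P_i$ of degree less than $n$. The $n$th derivative of $Qf'$ is a rational function with denominator $Q^n$ and numerator of degree less than $n^2$. It is $O(x^{n^2})$, so it vanishes, and $Qf'$ is a polynomial.

Analytic continuation around $-1/i$ now gives $P_i=0$ for $i\ge1$. By partial fractions, all coefficients of the products $\ell_i\ell_j$ vanish. Then $P_0=O(x^{L-1})$ forces $P_0=0$, and the remaining coefficients vanish too. This proves the claim.

By rational linear algebra, we can therefore choose $w_0,\dots,w_{L-1}$ so that
$$
w(1)=w(\ell_i)=0,\qquad w(\ell_i\ell_j)=\mathbf 1\{ij\text{ is an edge}\}\quad(i<j).
$$
Expand (12) as a sum over maps from the $2k$ vertices to the $k$ columns. A map contributes zero if some column receives fewer than two vertices. In every other map, each column receives exactly two. Thus (12) is $k!$ times the number of perfect matchings, and counting these is #P-hard (Valiant, 1979a). ∎

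### A.4 Proof of Proposition 3.2

Fix $a$ with total $N\ge1$. Only $1\le k\le N$ matters. Padding $a$ with zeros to any length $n\ge N$ leaves $h_a$ unchanged. Write $w(n)$ for the weights of group 1. Constants below depend only on the prior and on $r$.

**Step 1: separating the number of columns.** Put $C_k=\langle h_a\rangle^k_{w(n)}/k!$ and $\Psi_i=\psi_1(n)+\psi_2(i)$. When group 2 has $i$ observations, all with score zero, (2) becomes
$$
V_i=\sum_{k=1}^N\kappa_k(\Psi_i)\,C_k .
$$
The sharing problem supplies $1-V_{i+1}/V_i$, and hence $V_i/V_1$ for $i\le N$, to any polynomial number of digits.

We show that the matrix $\mathsf K=(\kappa_k(\Psi_i))_{i,k\le N}$ can be inverted with a polynomial loss of digits. Its entries, and their derivatives in $\Psi$, are at most $2^{\mathrm{poly}(n)}$. It suffices to prove $|\det\mathsf K|\ge2^{-\mathrm{poly}(n)}$.

Write $\Delta$ for the Vandermonde product. Andréief's identity gives
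$$
\det\mathsf K=\int_{t_1<\dots<t_N}\det(e^{-\Psi_it_l})\,\Delta(t)\prod_lt_l\rho_0(t_l)\,dt_l .
$$
The Harish-Chandra–Itzykson–Zuber formula (Itzykson and Zuber, 1980) states that
$$
\det(e^{-\Psi_it_l})=\frac{(-1)^{N(N-1)/2}\Delta(\Psi)\Delta(t)}{\prod_{l<N}l!}\ E\,e^{-\operatorname{tr}\{\operatorname{diag}(\Psi)U\operatorname{diag}(t)U^*\}},
$$
with $U$ a Haar-distributed unitary matrix. The integrand therefore has constant sign, and the expectation is at least $e^{-N\Psi_Nt_N}$.

We have $\Psi_N=O(n)$. Restricting $\rho_2$ to a compact subinterval of positive mass shows that $\Psi_{i+1}-\Psi_i\ge2^{-O(N)}$. Choose a compact interval in $(0,\infty)$ on which $\min(\rho_0,1)$ has mass $\delta>0$, and divide it into $2N$ consecutive pieces of equal mass. Each piece has length at least $\delta/(2N)$. Restricting $t_l$ to piece number $2l$ gives the required lower bound.

We can thus compute each $C_k/V_1$. The last of them determines $V_1$, because
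$$
C_N=\frac{\{r\,w_{1,1}(n)\}^N}{\prod_ia_i!}\ge2^{-\mathrm{poly}(n)}
$$
is known and $V_1\le\varphi(\Psi_1)=O(n)$. Hence we obtain $\langle h_a\rangle^k_{w(n)}$ to any polynomial number of digits.

**Step 2: extrapolating in the sample size.** We use Watson's lemma with an explicit remainder, followed by Richardson extrapolation. Put $\nu=|r|n$ and $\varsigma=\operatorname{sign}(r)$, and substitute $p=1-e^{-t}$. By (R), on a fixed interval $(0,t_0)$,
$$
(\varsigma x)^m\rho_1(p)\,dp=t^{m+s-2}\sum_{i\ge0}A_{m,i}t^i\,dt .
$$
Here $A_{m,0}=A>0$ does not depend on $m$, and Cauchy's estimates give $|A_{m,i}|\le C^{m+i}$. Choose $t_0<1/(2C)$.

Truncate the series after $I$ terms. After enlarging $C$, the remainder on $(0,t_0)$ and the truncated expression on $(t_0,\infty)$ are both bounded by $C^{m+I}t^{m+I+s-2}$. Since $|x|\le e^t$, the part of $w_{1,m}(n)$ coming from $t>t_0$ is at most $Ce^{-(\nu-m)t_0}$ in absolute value when $\nu\ge m$.

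Integrate against $e^{-\nu t}$, and use $\nu^qe^{-\nu t_0}\le(q/t_0)^q$ for the last term. For $1\le m\le N\le\nu$, this gives
$$
\varsigma^m\nu^{m+s-1}w_{1,m}(n)=\sum_{i<I}\frac{E_{m,i}}{n^i}+\frac{E_{m,I}(n)}{n^I},\qquad E_{m,0}=A\,\Gamma(s)\gamma_m .
$$
Here $|E_{m,i}|\le B^{m+i}$ for all $i\le I$, with $B=C'(N+I)$.

Define $f(n)=\varsigma^N\nu^{N+k(s-1)}\langle h_a\rangle^k_{w(n)}$. Let $\|h_a\|$ be the sum of the absolute coefficients of $h_a$ in $k$ variables, which has polynomial length. Multiply out the $k$ expansions in each monomial. At most $2^{k+i}$ terms have total order $i$ in $1/n$. So there is a polynomial $\Pi$ of degree less than $I$ such that, for $n\ge4B$,
$$
|f(n)-\Pi(1/n)|\le2^{k+1}\|h_a\|B^N(2B/n)^I,\qquad \Pi(0)=\{A\,\Gamma(s)\}^k\langle h_a\rangle_\gamma^k .
$$

Take $n_0\ge32B$ of polynomial size, and large enough to meet the earlier conditions on $n$. Extrapolate to $0$ from the nodes $1/(in_0)$, $i=1,\dots,I$. The absolute Lagrange weights sum to
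$$
\sum_{i=1}^I\frac{i^{I-1}}{(i-1)!\,(I-i)!}\le(2e)^I .
$$
The extrapolation error is therefore at most $2^{k+1}\|h_a\|\{C'(N+I)\}^N2^{-I}$. Polynomially large $I$, together with Step 1, yields $\Pi(0)$ to any polynomial number of digits.

The case $a=(1)$, $k=1$ gives the constant $A\,\Gamma(s)$, which we divide out. Finally, (1) shows that $\langle h_a\rangle_\gamma^k$ is rational with a known denominator of polynomial length. Rounding recovers it exactly. ∎

## Appendix B. Proofs of the corollaries

*Proof of Corollary 2.3.* The required probability is (3), with Bernoulli scores, $\rho_j(p)=p^{-1}$ and $t=\theta$. Its values at $\theta=1,\dots,N$ determine the brackets $\langle h_a\rangle^k_{w(n)}$ through a Vandermonde system, with a polynomial loss of digits. This replaces Step 1 of Appendix A.4. Step 2 of that appendix and Theorem 3.1 complete the reduction. ∎

*Proof of Corollary 3.3.* Let $a$ have total $N$, and take $d\ge N$. Append $kd-N$ rows of sum one, and prescribe $k$ columns of sum $d$. Since $h_1=r\sum_lx_l$, the weighted count is
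$$
[x_1^d\cdots x_k^d]\,h_ah_1^{kd-N}=\frac{r^{kd-N}(kd-N)!}{d!^k}\,\langle h_a\rangle_w^k,\qquad w_m=d^{\underline m}.
$$
The bracket is a polynomial in $d$ of degree at most $N$. At $d=-1$ its weights are $(-1)^mm!$. By homogeneity and (4), this determines $\langle h_a\rangle_\gamma^k$ for $s=2$, and Theorem 3.1 applies. ∎
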